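# Optimal Differentially Private Data Release for Relational Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) data release is well studied for a single table in which each person owns one row. In a join, a row belongs to several people, and one person may own arbitrarily many rows. We determine the optimal squared error in this setting, up to polylogarithmic factors, for every workload of linear queries and every pattern of links. It equals $\sum_i d_i^2\sigma_i^2$, where $(d_i)$ is a greedy degree sequence of the database and $(\sigma_i)$ is a greedy Gram–Schmidt sequence of the workload. No degree bound is assumed, and the links themselves are private. The upper bound comes from a nearly linear-time algorithm that splits any fixed join into logarithmically many tables, each of which can be passed to *any* single-table DP mechanism. We also determine the optimal maximum error over workloads of a given size, and the worst-case error exponent of every natural join.

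## 1 Introduction

Most sensitive data is stored in several linked tables, and many questions about it involve joins. Joins are difficult for differential privacy because one person can affect many joined rows. These rows are also shared with other people, so removing one person changes how much everyone else contributes.

The usual remedy is a bound $d_{\max}$ on the number of rows per person. For two tables with $m$ links, Alim et al. (2024) assume such a bound and obtain a privacy term $\tilde O(d_{\max}/m)$ in the mean squared error of normalized marginals. In counts, this is an error of about $\sqrt{d_{\max}m}$. When degrees are skewed, a few heavy users therefore set the noise level for everyone. Truncating them replaces noise with bias. This leads to the question of this paper:

> *What is the smallest error with which a relational database can be released privately, and can single-table mechanisms attain it?*

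We answer both parts. Repeatedly remove the person who owns the most remaining rows, and let $d_i$ be the number of rows lost at step $i$. Repeatedly choose the column of the query matrix that is farthest from the span of those already chosen, and let $\sigma_i$ be that distance. For constant $\epsilon$, up to polylogarithmic factors, the optimal squared error is
$$\sum_i d_i^2\sigma_i^2$$
(Theorems 2 and 4). For arbitrary workloads of $K$ bounded queries, the optimal maximum error is $(\sum_{i\le K}d_i^2)^{1/2}$ (Theorems 3 and 4).

Since $\sum_i d_i^2\le d_1m$, these quantities never exceed those given by a degree bound, and they can be polynomially smaller. Take disjoint stars with $d_i=\lfloor\sqrt{n/i}\rfloor$ for $i\le n$. The degree bound gives error $n^{3/4}$, and balancing bias against noise at a single threshold gives $n^{2/3}$. Our bound is $\tilde O(n^{1/2})$.

Our main tool is a black-box reduction to single tables (Theorem 1). It discards no rows, and it applies to cyclic joins, self-joins, many-to-many relationships and foreign keys. As a consequence, we obtain the optimal worst-case error of every natural join from a linear program (Corollary 1). For the triangle join on relations of size $n$, it is $\tilde\Theta(n)$.

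### Related Work

The closest work is that of Ghazi, Hu, Kumar and Manurangsi (2023), which protects single tuples. For general joins, their error is governed by the square root of the join size times the residual sensitivity, which is at least $d_1$. This quantity can be of order $n^{5/4}$ for the triangle join. They prove parameterized optimality for simple queries such as two-table joins. They also introduce the idea of partitioning a join into parts of uniform sensitivity, and carry it out for hierarchical joins. We build on that idea. Our partition works for all joins and for entity-level privacy, and our squared error is optimal for each workload.

For a single query with foreign keys, Dong et al. (2022) achieve error close to the largest contribution of one person; see also Chen and Zhou (2013). Dong, Sun and Yi (2023) treat $K$ queries, with error growing as $\sqrt K$. Degree truncation for node privacy goes back to Blocki et al. (2013) and Kasiviswanathan et al. (2013). Aden-Ali et al. (2026) give a node-stable projection of graphs to a prescribed degree bound. Rows with several owners are studied in private learning by Ganesh et al. (2025) and by Bobocea and Smith (2026). Our problem requires handling all degree scales at once while keeping the rows above each threshold.

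For a single table, nearly optimal squared error for every workload is due to Nikolov, Talwar and Zhang (2013) and Nikolov (2015). Our single-table subroutine is a variant of their decomposition, decoded as in the Dantzig selector (Candès and Tao, 2007). Our privacy proof follows the billboard pattern of Hsu et al. (2014). Noisy peeling has been used for edge-private core decomposition (Dhulipala et al., 2022), and bounding all co-degrees is familiar from the hypergraph container method. Section 6 stabilizes a truncation by strong convexity, an idea used by Raskhodnikova and Smith (2016).

## 2 Preliminaries and Problem Formulation

### 2.1 Hypergraph and Relational Database

We evaluate the joins of interest and record whom each resulting row depends on. A *database* $\mathcal B$ is thus a multiset of at most $N$ rows $e=(x_e,O_e)$. The *value* $x_e$ lies in a finite set $\mathcal X$, and $O_e$ is a nonempty set of at most $k$ people, the *owners* of $e$. The multiset of owner sets is the *link structure*. The bounds $k$ and $N$ are public. We take $N$ to be a power of two; it enters the error only through its logarithm. Deleting a person deletes every row that the person owns.

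A many-to-many relationship between two tables has $k=2$. Under tuple-level privacy, the owners of a joined row are the tuples that form it. With foreign keys, they are the private entities to which it refers. Several joins and base tables can be released together by taking the disjoint union of their rows.

**Definition 1 (degree profile).** For $i=1,2,\dots$, let $v_i$ be a person who owns the most rows after $v_1,\dots,v_{i-1}$ are deleted, with ties broken arbitrarily. Let $E_i$ be these rows and let $d_i=|E_i|$. Once no rows remain, $d_i=0$.

The profile is non-increasing. Any $r$ people together own at most
$$\sum_{i\le r}d_i+r\,d_{r+1}\le 2\sum_{i\le r}d_i \tag{1}$$
rows. Our mechanisms are not given the profile.

### 2.2 Differential Privacy

Two distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(A)\le e^\epsilon P'(A)+\delta$ and $P'(A)\le e^\epsilon P(A)+\delta$ for every event $A$.

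**Definition 2.** Two databases are *adjacent* if they become equal when some person $w$ is deleted from both. A mechanism is $(\epsilon,\delta)$-DP if its outputs on adjacent databases are $(\epsilon,\delta)$-close.

This protects a person's presence, attributes and links. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

A single table is a histogram in $\mathbb Z_{\ge0}^{\mathcal X}$. A single-table mechanism is $(\epsilon,\delta)$-DP *at distance $r$* if its outputs are $(\epsilon,\delta)$-close on histograms within $\ell_1$ distance $r$. Distance one gives the usual notion. Appendix A lists the standard facts that we use.

### 2.3 Problem Formulation

A *workload* of $K$ queries is a nonzero matrix $Q\in[-1,1]^{K\times\mathcal X}$ with columns $a_x$. Let $h$ be the histogram of the values in $\mathcal B$. We seek a weighted synthetic table $\hat h\ge0$ for which $Q\hat h$ is close to $Qh$.

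**Definition 3 (width profile).** For $i\le\operatorname{rank}Q$, choose $x_i$ to maximize the distance from $a_{x_i}$ to $\operatorname{span}(a_{x_1},\dots,a_{x_{i-1}})$. Let $\sigma_i$ be this distance, and let $u_1,u_2,\dots$ be the resulting Gram–Schmidt basis. Put $\sigma_i=0$ for larger $i$.

This profile is also non-increasing. Write $\ell=\ln(4NK|\mathcal X|/(\epsilon\delta))$. The notation $\tilde O$ hides a factor $(\ell/\epsilon)^{c}$, where $c$ depends only on $k$. Running times assume exact real arithmetic and sampling.

## 3 Main Results

We want to sort rows by the degrees of their owners, from high to low, using noisy degrees. Done directly, this fails. A person $w$ may share all her rows with another person, whose degree then changes by as much as the threshold. Noise large enough to hide this change makes the test useless.

We therefore test *sets* of owners too. If no pair shares many rows, then the effect of $w$ on other people's degrees is spread out. Its Euclidean norm is then small, and a little Gaussian noise hides it. In the same way, the test for pairs is protected by a test for triples, and so on up to size $k$. The argument closes when each relative threshold is well below the square of the previous one.

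For a power of two $B$, define
$$\kappa_j=B^{1-2^{j-1}},\quad \Lambda=1/\kappa_k,\quad T=1+\log_2(N\Lambda),\quad \tau_t=2^{T-t},\quad R=\ln\frac{12\cdot2^kNT}{\delta}.$$
Thus $\kappa_1=1$ and $\kappa_{j+1}=\kappa_j^2/B$. Fix the least such $B$ with
$$B\ge 2^{k+12}R^2T/\epsilon^2. \tag{2}$$
The right side grows only polylogarithmically in $B$. Hence $B$ exists, $B=O_k(\ell^3/\epsilon^2)$, $T=O_k(\ell)$ and $\Lambda=\tilde O(1)$.

> **Algorithm 1: Reducing a relational database to single tables**
>
> **Input:** a database $\mathcal B$ and single-table mechanisms $M_1,\dots,M_T$.
>
> Mark every row active. For $t=1,\dots,T$:
>
> 1. For a nonempty set $C$ of people, let $\deg_t(C)$ count the active rows with $C\subseteq O_e$.
> 2. For each $C$ with $\deg_t(C)>0$, independently draw $G_{t,C}\sim\mathcal N(0,1/(128R))$ and clip it to $[-\frac18,\frac18]$. Call $C$ *heavy* if
> $$\frac{\deg_t(C)}{\kappa_{|C|}\tau_t}+G_{t,C}>\frac38 .$$
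> 3. Let $F_t$ consist of the active rows whose owner sets contain a heavy set. Deactivate them, and let $h_t$ be the histogram of their values.
>
> **Output:** $M_1(h_1),\dots,M_T(h_T)$.

The next lemma relates the parts $F_t$ to the degree profile.

**Lemma 1.** Let $F$ be a collection of rows of $\mathcal B$, each of which has an owner who owns at least $\theta>0$ rows of $F$. For every integer $r\ge1$,
$$\min\{r\theta^2,\ \theta|F|\}\le4k^2\sum_{i\le r}d_i^2 .$$

*Proof.* See Appendix B.1.

**Theorem 1.** Suppose each $M_t$ is $(\frac{\epsilon}{2T},\frac{\delta}{6T})$-DP at distance $2\tau_t$. Then Algorithm 1 is $(\epsilon,\delta)$-DP. Moreover, with probability one, $F_1,\dots,F_T$ partition the rows, and for all $t$ and all integers $r\ge1$,
$$\min\{r\tau_t^2,\ \tau_t|F_t|\}\le64k^2\Lambda^2\sum_{i\le r}d_i^2. \tag{3}$$
The partition takes $O(2^kT)$ dictionary operations per row.

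*Proof.* See Appendix B.2.

By group privacy, any ordinary $(\frac{\epsilon}{4T\tau_t},\frac{\delta}{24T\tau_t})$-DP mechanism can serve as $M_t$. The two terms on the left of (3) are the familiar squared errors for a single table. The first comes from Gaussian noise on $r$ queries, and the second from multiplicative weights on $|F_t|$ rows.

## 4 Utility Guarantees

We now choose the mechanisms $M_t$. For the empty database, all upper bounds below hold with $d_1$ replaced by $1$.

**Theorem 2.** For fixed $k$ and every workload $Q$, there is an $(\epsilon,\delta)$-DP mechanism whose output satisfies, on every database,
$$\mathbb E\|Q\hat h-Qh\|_2^2=\tilde O\Big(\sum_i d_i^2\sigma_i^2\Big).$$
It runs in time polynomial in $N$, $K$, $|\mathcal X|$ and $\ell/\epsilon$.

*Proof.* See Appendix B.3.

Suppose $Q$ consists of $W$ marginal tables and $\mathcal B$ has $m$ rows. Then $\sigma_i^2\le W$. After division by $Wm^2$, the bound is $\tilde O(\sum_i d_i^2/m^2)$, which is at most $\tilde O(d_1/m)$. This recovers the privacy term of Alim et al. (2024) without a degree promise. Their algorithm, unlike this one, does not enumerate $\mathcal X$.

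**Theorem 3.** Under the same conditions and time bound, there is an $(\epsilon,\delta)$-DP mechanism with
$$\mathbb E\|Q\hat h-Qh\|_\infty^2=\tilde O\Big(\sum_{i\le K}d_i^2\Big).$$

*Proof.* See Appendix B.4.

Either output can be converted into a relational database with referential integrity. Among all databases that satisfy the public schema and constraints, choose one whose answers are nearest to $Q\hat h$. The input is a candidate, so the norm of the error at most doubles. This step costs no privacy, but we do not claim that it is efficient.

## 5 Matching Lower Bounds

Part (a) below fixes an arbitrary link structure and varies the row values. A particular schema may not allow every assignment of values, so parts (b) and (c) use only databases that arise from actual tables. Write $\mathrm{err}$ for the released answers minus the true answers.

**Theorem 4.** The following hold.

**(a)** Fix a link structure with profile $(d_i)$ and a workload $Q$. Assume that $\mathcal X$ contains a null value $\bot$ with $a_\bot=0$. For every $(\epsilon,\delta)$-DP mechanism, some database with exactly these links has
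$$\mathbb E\|\mathrm{err}\|_2^2\ge\frac1{44}\sum_i d_i^2\sigma_i^2 .$$

**(b)** Consider two tables joined by a link table, so that $\mathcal X=\mathcal X_1\times\mathcal X_2$. Fix a workload and a non-increasing sequence $(d_i)$ of nonnegative integers with sum at most $N$. For every $(\epsilon,\delta)$-DP mechanism, the bound in (a) holds on some two-table database whose profile is at most $(d_i)$ coordinatewise.

**(c)** Fix a database $\mathcal B$ with distinct row values and a power of two $K$. There is a workload of $K$ queries for which every $(\epsilon,\delta)$-DP mechanism has
$$\mathbb E\|\mathrm{err}\|_\infty^2\ge\frac{4^{1-k}}{44}\sum_{i\le K}d_i^2$$
on some database obtained from $\mathcal B$ by deleting people. The profile $(d_i')$ of every such database satisfies $\sum_{i\le K}(d_i')^2\le4\sum_{i\le K}d_i^2$.

*Proof.* See Appendix B.5.

The mechanism in (a) may be designed with full knowledge of the links. So keeping the links private costs only a factor $\tilde O(1)$ over treating them as public.

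We next take the worst case over databases. A *fractional edge cover* of a natural join of relations $R_1,\dots,R_k$ is a vector $\omega\in[0,1]^k$ such that, for each attribute, the relations containing it have total weight at least one. Define
$$\rho^\circ=\max_{j}\ \min_\omega\Big[\sum_{l\ne j}\omega_l+\max\{\omega_j-\tfrac12,\,0\}\Big].$$

**Corollary 1.** Fix a natural join of $k$ distinct relations, each with at most $n$ tuples over attribute domains of size $n$. Protect individual tuples, with constant $\epsilon$ and $\delta=n^{-\Theta(1)}$. In the worst case over databases and workloads of polynomial size, the optimal value of $(\mathbb E\|\mathrm{err}\|_\infty^2)^{1/2}$ is $n^{\rho^\circ}$, up to polylogarithmic factors.

*Proof.* See Appendix B.6.

For $R_1(A,B)\bowtie R_2(B,C)$, the exponent is $3/2$. For the triangle it is $1$: the cover $(\frac12,\frac12,\frac12)$ attains this value, and the attribute outside $R_j$ forces $\sum_{l\ne j}\omega_l\ge1$.

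## 6 Extension to Many Owners

The exponent of the logarithmic factor in Theorem 2 grows as $2^k$. It can be made an absolute constant if we give up the use of arbitrary single-table mechanisms. We replace the partition by smooth row weights, and perturb those weights with noise that cancels between consecutive scales.

**Theorem 5.** For every $k$ and $Q$, there is an $(\epsilon,\delta)$-DP mechanism with
$$\mathbb E\|Q\hat h-Qh\|_2^2\le(k\ell/\epsilon)^{O(1)}\sum_i d_i^2\sigma_i^2,$$
where the exponent is absolute. It runs in time polynomial in $k$, $N$, $K$, $|\mathcal X|$ and $\ell/\epsilon$.

*Proof.* See Appendix B.7.

## 7 Conclusion and Future Work

We showed that two greedy sequences, one for the links and one for the queries, determine the cost of privately releasing a relational database in squared error. Single-table mechanisms attain this cost after a suitable partition of the join.

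Several questions remain. We have not determined the sharp dependence on $\epsilon$ or on the logarithms, and our constants are not tuned for practice. Our mechanisms need $\delta>0$. For maximum error, our bound is optimal over workloads of a given size, but need not be optimal for each workload. Finally, it would be useful to know for which schemas the weighted output can be efficiently converted back into linked tables.

## Appendix A. Background on Differential Privacy

**Fact 1** (Bun and Steinke, 2016). Suppose two processes each output $T$ vectors in sequence. Suppose that, after any common history, their next outputs have laws $\mathcal N(\mu,s^2I)$ and $\mathcal N(\mu',s^2I)$ with $\|\mu-\mu'\|_2\le D$. Put $\rho=TD^2/(2s^2)$. Then the two sequences are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-close. In particular, for $T=1$, the choice $s=3D\sqrt{\ln(1/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-closeness.

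**Fact 2** (see Dwork and Roth, 2014). Closeness is preserved by post-processing and by common mixtures. Its parameters add under adaptive composition. A mechanism that is $(\epsilon,\delta)$-DP at distance one is $(r\epsilon,re^{r\epsilon}\delta)$-DP at integer distance $r$.

**Fact 3** (Hardt and Rothblum, 2010). For tables with exactly $n$ rows, there is a mechanism that is $(\epsilon,\delta)$-DP under replacement of one row and has the following accuracy. With probability $1-\beta$, it answers $K$ bounded linear queries with maximum error $\sqrt{n/\epsilon}\cdot\operatorname{polylog}(nK|\mathcal X|/(\epsilon\delta\beta))$ in counts. It runs in time polynomial in $n$, $K$ and $|\mathcal X|$.

## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 1

Assume that $F$ is nonempty. Let $P$ be the set of people who own at least $\theta$ rows of $F$. Choose $r'=\min\{r,|P|\}$ of them, and let $c$ count the rows of $F$ that they own together.

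Each row has at most $k$ owners, so $c\ge r'\theta/k$. By (1) and Cauchy–Schwarz,
$$\sum_{i\le r}d_i^2\ge\frac{c^2}{4r'}\ge\frac{c\,\theta}{4k}.$$
If $r'=|P|$, then $c=|F|$. Otherwise $c\ge r\theta/k$. The claim follows in both cases. ∎

### B.2 Proof of Theorem 1

**The partition.** We claim that for every nonempty $C$ with $|C|\le k$ and every $t\le T+1$,
$$\deg_t(C)\le\kappa_{|C|}\tau_t. \tag{4}$$
For $t=1$, the right side is at least $N$. If $C$ is heavy in round $t$, or has degree zero, then its next degree is zero. Otherwise its degree is at most $(\frac38+\frac18)\kappa_{|C|}\tau_t=\kappa_{|C|}\tau_{t+1}$. This proves (4). Note that the argument for $C$ uses only the clipping of the noise of $C$ itself.

Since $\tau_{T+1}=1/2$, no row is active after round $T$. So the $F_t$ partition the rows.

A heavy set $C$ has $\deg_t(C)>\frac14\kappa_{|C|}\tau_t\ge\tau_t/(4\Lambda)$, and all the rows counted here enter $F_t$. Lemma 1 with $\theta=\tau_t/(4\Lambda)$ now gives (3). The time bound holds because each owner set has fewer than $2^k$ nonempty subsets.

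**A modified algorithm.** Fix databases $\mathcal B,\mathcal B'$ that agree after deleting $w$, and put $\delta_0=\delta/6$. For the analysis, omit the clipping for all sets that do not contain $w$. On either database, at most $2^kNT$ noise variables matter. Each exceeds $1/8$ in absolute value with probability at most $2e^{-R}$. The modification therefore changes each output law by at most $\delta_0$ in total variation. Bound (4) still holds for all sets that contain $w$.

Fix the noise of all sets containing $w$, with the same values in both runs. Let $\mathcal C$ be the family of nonempty sets that avoid $w$ and lie in an owner set of either database. Define the round-$t$ transcript by
$$Y_t=\Big(\frac{\deg_t(C)}{\kappa_{|C|}\tau_t}+G_{t,C}\Big)_{C\in\mathcal C}.$$
We draw noise here also for sets of degree zero, which has no effect on the partition.

**Privacy of the transcript.** Condition on a common history $Y_1,\dots,Y_{t-1}$. It determines the active rows in each run. A row not owned by $w$ has the same status in both runs, because that status depends only on the transcript entries of subsets of its owners.

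For $C\in\mathcal C$, let $g(C)$ and $g'(C)$ be the values of $\deg_t(C\cup\{w\})$ in the two runs. The two values of $\deg_t(C)$ differ by $g(C)-g'(C)$, which is zero when $|C|=k$. For $1\le j<k$, bound (4) gives
$$\max_{|C|=j}g(C)\le\kappa_{j+1}\tau_t,\qquad \sum_{|C|=j}g(C)\le\binom{k-1}{j}\deg_t(\{w\})\le\binom{k-1}{j}\tau_t,$$
and likewise for $g'$. Since $g,g'\ge0$, we have $(g-g')^2\le g^2+(g')^2$. The squared distance between the two means of $Y_t$ is therefore at most
$$\sum_{j=1}^{k-1}2\binom{k-1}{j}\frac{\kappa_{j+1}}{\kappa_j^2}\le\frac{2^k}{B}.$$

By (2), Fact 1 applies with $\rho=2^{k+6}RT/B\le\epsilon^2/(64R)$. Since $R\ge\ln(1/\delta_0)\ge1$, the full transcripts are $(\epsilon/2,\delta_0)$-close.

**Privacy of the output.** Given a common full transcript, the two versions of $F_t$ differ only in rows owned by $w$. By (4), each version has at most $\tau_t$ such rows. Thus $\|h_t-h_t'\|_1\le2\tau_t$.

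By composition, the outputs of the modified runs are $(\epsilon,2\delta_0)$-close. This remains true after averaging over the noise that we fixed. Returning to the original algorithm adds $(1+e^\epsilon)\delta_0\le4\delta_0$ to the second parameter. The total is at most $\delta$. ∎

### B.3 Proof of Theorem 2

Let $J=1+\lfloor\log_2\operatorname{rank}Q\rfloor$. For $0\le j<J$, let $\Pi_j$ be the orthogonal projection onto the span of those $u_i$ with $2^j\le i<2^{j+1}$. The greedy choice gives $\|\Pi_ja_x\|_2\le\sigma_{2^j}$ for every $x$. Define
$$S=\sum_{j<J}\sigma_{2^j}^{-1}\,\Pi_jQ .$$
Each column of $S$ has norm at most $\sqrt J$, so $\|Sf\|_2\le\sqrt J\|f\|_1$ for all $f$.

**Lemma 2.** Let $f\in\mathbb R^{\mathcal X}$ and $Y\sim\mathcal N(Sf,\nu^2I)$. Put $\eta=\nu\sqrt{2\ln(2(K+J|\mathcal X|)/\beta)}$. A linear program computes from $Y$ a vector $\hat f$ such that, with probability at least $1-\beta$,
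$$\|Q\hat f-Qf\|_2^2\le4\sum_{j<J}\sigma_{2^j}^2\min\{2^j\eta^2,\ \eta\|f\|_1\}.$$

*Proof.* Use as test vectors all $u_i$ and all $b_{j,x}=\Pi_ja_x/\sigma_{2^j}$. Each has norm at most one. Let $\hat f$ minimize $\|g\|_1$ subject to $|\langle b,Y-Sg\rangle|\le\eta$ for every test vector $b$.

By a union bound, $f$ is feasible with probability at least $1-\beta$. In that case $z=\hat f-f$ satisfies $\|z\|_1\le2\|f\|_1$, and $|\langle b,Sz\rangle|\le2\eta$ for every test vector. The vectors $u_i$ give $\|\Pi_jSz\|_2^2\le4\cdot2^j\eta^2$. The other test vectors give
$$\|\Pi_jSz\|_2^2=\sum_xz_x\langle b_{j,x},Sz\rangle\le4\eta\|f\|_1 .$$
Finally, $\|Qz\|_2^2=\sum_j\sigma_{2^j}^2\|\Pi_jSz\|_2^2$. ∎

Let $M_t$ add Gaussian noise to $Sh_t$. By Fact 1, a standard deviation $\nu_t=\tilde O(\tau_t)$ meets the privacy condition of Theorem 1. Decode each output using Lemma 2 with $\beta=1/(TN^2)$. By (3), with probability at least $1-N^{-2}$, every $t$ satisfies
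$$\|Q\hat f_t-Qh_t\|_2^2=\tilde O\Big(\sum_{j<J}\sigma_{2^j}^2\sum_{i\le2^j}d_i^2\Big)=\tilde O\Big(\sum_id_i^2\sigma_i^2\Big). \tag{5}$$
The last step uses $\sigma_{2^j}\le\sigma_i$ for $i\le2^j$, and $J=O(\ell)$.

Since $\sum_th_t=h$, the vector $\sum_tQ\hat f_t$ approximates $Qh$ with the same bound, up to a factor $T^2$. Project it onto the convex set $\{Qg:g\ge0,\ \|g\|_1\le N\}$, and output a corresponding $g$ as $\hat h$. This set contains $Qh$, so the projection does not increase the error.

After projection, the error is always at most $2N\sigma_1$. The failure event thus adds at most $4\sigma_1^2$ to the expected squared error, which the stated bound absorbs. ∎

### B.4 Proof of Theorem 3

Fix $t$, and write $\tau=\tau_t$, $m=|F_t|$ and $\beta=1/(2TN^2)$. Put $b=8T\tau/\epsilon$ and $\eta=b\ln(1/\beta)$. The mechanism $M_t$ first computes
$$\hat m=\lceil m+\eta+\operatorname{Lap}(b)\rceil.$$
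This is $(\epsilon/(4T),0)$-DP at distance $2\tau$. With probability at least $1-\beta$, we have $m\le\hat m\le m+3\eta$. The mechanism then applies the first of the following cases that holds.

1. If $\hat m\le4\eta$, it answers zero to every query.
2. If $\hat m\ge K\tau$, it adds Gaussian noise of standard deviation $\tilde O(\tau\sqrt K)$ to each answer.
3. Otherwise, it sorts the rows by value, and truncates them or pads them with null rows to size $\hat m$. It then applies Fact 3 with parameters $(\frac{\epsilon}{8T\tau},\frac{\delta}{24T\tau})$.

In case 3, adding or removing an input row causes at most one replacement in the resulting multiset. By Facts 1 and 2, the second step is $(\frac\epsilon{4T},\frac\delta{6T})$-DP at distance $2\tau$ in every case. So Theorem 1 applies.

Suppose $m\le\hat m\le m+3\eta$. In case 1, the squared error is at most $m^2\le\min\{16\eta^2,4\eta m\}$. In cases 2 and 3, we have $m>\eta$ and hence $\hat m\le4m$. With probability at least $1-\beta$, the squared maximum error is then $\tilde O(\min\{K\tau^2,\tau\hat m\})$.

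In every case, the squared maximum error is $\tilde O(\min\{K\tau^2,\tau m\})$. By (3), this is $\tilde O(\sum_{i\le K}d_i^2)$.

Sum the answers over $t$. By linear programming, find $\hat h\ge0$ with $\|\hat h\|_1\le N$ whose answers are nearest to this sum in $\ell_\infty$. This at most doubles the error and bounds it by $2N$. The total failure probability is at most $N^{-2}$, so failure adds at most $4$ to the expectation. ∎

### B.5 Proof of Theorem 4

**Lemma 3.** Let $\mathcal B(z)$, for $z\in\{0,1\}^r$, be databases with histograms $h(z)$. Suppose $\mathcal B(z)$ and $\mathcal B(z^i)$ are always adjacent, where $z^i$ is $z$ with bit $i$ flipped. For orthonormal $u_1,\dots,u_r$, uniform $z$ and any $(\epsilon,\delta)$-DP mechanism,
$$\mathbb E\|\mathrm{err}\|_2^2\ge\frac1{44}\sum_i\mathbb E\,\langle u_i,Qh(z)-Qh(z^i)\rangle^2 .$$

*Proof.* Fix $z$ and $i$, and let $D=|\langle u_i,Qh(z)-Qh(z^i)\rangle|$. Let $p$ and $p'$ be the probabilities that $|\langle u_i,\mathrm{err}\rangle|\ge D/2$ on the two databases. No output is strictly within $D/2$ of both true values. Hence $1-p\le e^\epsilon p'+\delta$, and so $p+p'\ge1/(2e)$.

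The average of $\mathbb E\langle u_i,\mathrm{err}\rangle^2$ over the two databases is therefore at least $D^2/(16e)\ge D^2/44$. Average over $z$ and sum over $i$. ∎

**(a)** Use the indices $i$ with $d_i\sigma_i>0$. Give the rows of $E_i$ the value $x_i$ when $z_i=1$, and give all other rows the value $\bot$. Flipping $z_i$ changes only rows owned by $v_i$. It changes the answers by $\pm d_ia_{x_i}$, and $\langle u_i,a_{x_i}\rangle=\sigma_i$. Apply Lemma 3 and take the worst $z$.

**(b)** For the same indices, write $x_i=(x_i^1,x_i^2)$. Put one record with value $x_i^1$ in the first table, and $d_i$ new records with value $x_i^2$ in the second. Link the first record to these $d_i$ records exactly when $z_i=1$. The profile of the resulting database is a subsequence of $(d_i)$, so it is at most $(d_i)$ coordinatewise. The calculation in (a) applies unchanged.

**(c)** Let $H_1,\dots,H_K$ be the columns of a Hadamard matrix, and take $u_i=H_i/\sqrt K$. Set $a_x=H_i$ if $x$ is the value of a row in $E_i$ with $i\le K$. Set $a_x=0$ otherwise. For each $i\le K$ with $d_i>0$, delete $v_i$ when $z_i=0$.

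Then $\langle u_i,Qh(z)\rangle$ equals $\sqrt K$ times the number of surviving rows of $E_i$. This number is zero when $z_i=0$. Given $z_i=1$, its mean is at least $2^{1-k}d_i$. The lower bound follows from Lemma 3, Jensen's inequality and $\|\mathrm{err}\|_\infty^2\ge\|\mathrm{err}\|_2^2/K$.

For the last claim, (1) gives $\sum_{i\le r}d_i'\le2\sum_{i\le r}d_i$ for all $r$. Since $(d_i')$ is non-increasing, summation by parts gives $\sum_{i\le K}(d_i')^2\le2\sum_{i\le K}d_id_i'$. Cauchy–Schwarz completes the proof. ∎

### B.6 Proof of Corollary 1

**Upper bound.** For every fractional edge cover $\omega$, a join has at most $\prod_l|R_l|^{\omega_l}$ rows (Atserias, Grohe and Marx, 2013). Let $\omega^j$ attain the inner minimum for index $j$ in the definition of $\rho^\circ$.

The tuples $v_1,\dots,v_i$ own at least $i\,d_i$ rows, and at most $i$ of these tuples lie in each $R_j$. Applying the size bound with $R_j$ restricted to them gives
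$$i\,d_i\le\sum_j i^{\,\omega_j^j}\,n^{\sum_{l\ne j}\omega_l^j}.$$
We have $d_i=0$ for $i>kn$. For smaller $i$, the display gives $\sqrt i\,d_i=O(n^{\rho^\circ})$. Hence $\sum_id_i^2=O(n^{2\rho^\circ}\log n)$, and Theorem 3 applies with $N=O(n^k)$.

**Lower bound.** Fix a maximizing $j$. We have $\max\{\omega_j-\frac12,0\}=\max_{\theta\in[0,1]}\theta(\omega_j-\frac12)$. By the minimax theorem, some $\theta\in[0,1]$ satisfies
$$\min_\omega\Big[\sum_{l\ne j}\omega_l+\theta\omega_j\Big]=\rho^\circ+\theta/2 .$$
Dropping the constraints $\omega_l\le1$ does not change this minimum. By duality, there are attribute weights $y_A\ge0$ with total $\rho^\circ+\theta/2$. Their sum is at most $\theta$ on $R_j$ and at most $1$ on every other relation.

Give attribute $A$ exactly $\lfloor n^{y_A}\rfloor$ values, and let each relation contain all possible tuples. Each relation has at most $n$ tuples. The join has $\Omega(n^{\rho^\circ+\theta/2})$ distinct rows, all owned by the at most $n^\theta$ tuples of $R_j$. By (1) and Cauchy–Schwarz, $\sum_{i\le n}d_i^2=\Omega(n^{2\rho^\circ})$. Apply Theorem 4(c) with $n\le K<2n$. ∎

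### B.7 Proof of Theorem 5

In this proof, $\tilde O$ hides a factor $(k\ell/\epsilon)^{O(1)}$ with an absolute exponent. We use the scales $\tau=\frac14,\frac12,1,\dots,2N$. Let $L$ be their number, and put $\epsilon'=\epsilon/(2L)$ and $\delta'=\delta/(7L)$. For a vector $y$ indexed by people, write $y_e=\sum_{v\in O_e}y_v$.

**A convex program.** At scale $\tau$, let $\lambda\ge0$ minimize
$$\Phi_{\mathcal B}(\lambda)=\sum_v\Big(\lambda_v+\frac{\lambda_v^2}2\Big)+\frac1\tau\sum_e\max\{1-\lambda_e,0\}.$$
Clearly $\lambda_v\le1$. Taking one-sided derivatives in $\lambda_v$ gives two properties.

- Each person owns at most $2\tau$ rows with $\lambda_e<1$.
- Each person with $\lambda_v>0$ owns more than $\tau$ rows.

Let $\mathcal B^-$ be $\mathcal B$ with $w$ deleted, and let $\lambda^-$ be its minimizer. Raising coordinate $w$ of $\lambda^-$ from $0$ to $1$ shows that
$$\Phi_{\mathcal B^-}(\lambda)\le\Phi_{\mathcal B}(\lambda)\le\Phi_{\mathcal B^-}(\lambda^-)+\tfrac32 .$$
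Strong convexity gives $\|\lambda-\lambda^-\|_2^2\le3$. Thus the minimizers $\lambda,\lambda'$ of adjacent databases satisfy $\|\lambda-\lambda'\|_2^2\le12$.

**The mechanism.** Let $\phi(y)=(1+\cos\pi y)/2$ on $[0,1]$, and $\phi(y)=0$ for $y>1$. Then $\phi'(0)=0$, $|\phi'|\le2$, and $\phi'$ is $5$-Lipschitz. At each scale, draw independent $g_v\sim\mathcal N(0,s^2)$ with $s=3\sqrt{12\ln(1/\delta')}/\epsilon'$. Let $h^\tau$ be the signed histogram in which row $e$ has weight
$$\phi(\lambda_e)+\phi'(\lambda_e)\,g_e .$$
With $S$ as in Appendix B.3, release $Y_\tau\sim\mathcal N(Sh^\tau,\nu^2\tau^2I)$. We choose $\nu=\tilde O(1)$ below.

**Privacy.** Fix a scale and databases $\mathcal B,\mathcal B'$ that agree after deleting $w$. Let $\Delta=\lambda'-\lambda$. In the run on $\mathcal B'$, replace $g$ by $g-\Delta$. By Fact 1, the shifted run is $(\epsilon',\delta')$-close to the original run on $\mathcal B'$.

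Couple the shifted run with the run on $\mathcal B$ by using the same $g$. The difference of their histograms has the form $f_0+\sum_vg_vf_v$, for deterministic vectors $f_0$ and $f_v$.

Call a row *live* if it belongs to $\mathcal B$ with $\lambda_e<1$, or to $\mathcal B'$ with $\lambda'_e<1$. Only live rows contribute to the difference. Each person owns at most $4\tau$ live rows, so
$$\sum_{e\text{ live}}\Delta_e^2\le4k\tau\|\Delta\|_2^2\le48k\tau .$$

A live row not owned by $w$ contributes $\phi(\lambda_e')-\phi'(\lambda_e')\Delta_e-\phi(\lambda_e)$ to $f_0$. This has absolute value at most $\frac52\Delta_e^2$. Each of the at most $4\tau$ live rows owned by $w$ contributes at most $1+2k$ in absolute value. Hence $\|f_0\|_1=O(k\tau)$.

Put $c_e=2$ for live rows owned by $w$, and $c_e=5|\Delta_e|$ for other live rows. Then $\|f_v\|_1$ is at most the sum of $c_e$ over the live rows owned by $v$. By Cauchy–Schwarz,
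$$\sum_v\|f_v\|_1^2\le4k\tau\sum_{e\text{ live}}c_e^2=O(k^2\tau^2).$$

By Gaussian concentration, with probability at least $1-\delta'$ over $g$,
$$\Big\|S\Big(f_0+\sum_vg_vf_v\Big)\Big\|_2\le\sqrt J\|f_0\|_1+s\Big(J\sum_v\|f_v\|_1^2\Big)^{1/2}\Big(1+\sqrt{2\ln(1/\delta')}\Big)=\tilde O(\tau).$$
Fact 1 gives a public $\nu=\tilde O(1)$ for which the two outputs are $(\epsilon',\delta')$-close for every such $g$. Combining the two comparisons shows that $Y_\tau$ is $(2\epsilon',7\delta')$-DP. Composition over the scales gives $(\epsilon,\delta)$-DP.

**Utility.** The two properties of $\lambda$ imply that $h^{1/4}=0$ and $h^{2N}=h$. Therefore
$$h=\sum_{\tau\le N}(h^{2\tau}-h^\tau).$$

Let $F^\tau$ consist of the rows with $\lambda_e>0$ at scale $\tau$. It satisfies the hypothesis of Lemma 1 with $\theta=\tau$. Every other row has weight exactly one. With probability at least $1-N^{-2}/2$, all $|g_v|$ at all scales are $\tilde O(1)$. In that case
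$$\|h^{2\tau}-h^\tau\|_1=\tilde O(|F^\tau|+|F^{2\tau}|).$$

Given the variables $g_v$, the vector $Y_{2\tau}-Y_\tau$ measures $S(h^{2\tau}-h^\tau)$ with Gaussian noise of standard deviation $\sqrt5\,\nu\tau$. Decode it using Lemma 2 with $\beta=1/(2LN^2)$. Lemma 1, applied at both scales, gives
$$\min\{2^j\tau^2,\ \tau(|F^\tau|+|F^{2\tau}|)\}\le8k^2\sum_{i\le2^j}d_i^2 .$$
So each difference is recovered with the error bound in (5). Sum the estimates and project as in Appendix B.3. All optimization steps are linear or convex quadratic programs of polynomial size. ∎
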